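# Asymmetric neural networks whose solutions shatter before the satisfiability transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diluted recurrent networks with prescribed asymmetry $\eta$, margin $\kappa$ and small load $\alpha$ are predicted to stop storing random memories at $\eta_c=-1+2\kappa^2\alpha$, with a space of solutions that stays connected up to this line. We study how far this picture extends. If the norm and asymmetry constraints hold only on average over the neurons, we prove connectedness for all memories and all regular graphs on $N\ge5$ neurons when $\alpha<1/2$. If they hold at each neuron, as in the original problem, connectedness can fail. For one memory on a random 3-regular graph, the solutions at $\eta_c$ are with high probability $(4/3)^{N/2+o(N)}$ isolated points. For one memory and every odd connectivity $C\ge5$, we construct graphs whose solutions form exponentially many clusters at extensive distance, in an interval of $\eta$ independent of $N$. At each load $\alpha=1/3,1/5,\dots$, we construct graphs and orthogonal memories for which such shattering persists uniformly as $C\to\infty$. The examples assume $0\le\kappa<\alpha^{-1/2}$, and the last two families are designed rather than random.

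## 1 Introduction

A recurrent network of binary neurons stores a memory when that configuration is a fixed point of its dynamics [1]. Gardner, Gutfreund and Yekutieli (GGY) [2] asked how storage changes when the correlation $\eta$ between reciprocal couplings is prescribed. They posed the question as a constraint satisfaction problem (CSP) for $N$ neurons of connectivity $C$, with $P=\alpha C$ random memories and margin $\kappa$. For $\alpha<1/(2+\kappa^2)$, their replica calculation places a SAT/UNSAT transition at

$$\eta_c=-1+2\kappa^2\alpha .$$

On this line the volume of solutions vanishes while their overlap stays below one. Two explanations have been proposed:

(i) the space of solutions stays connected and flattens onto a manifold of lower dimension;

(ii) it first breaks into clusters, which shrink to isolated solutions.

GGY suggested (ii). Aguirre-López, Pastore and Franz [3] argued for (i), on two grounds. Assuming site symmetry, they found the replica symmetric solution to be stable along the line. They also studied a one pattern network with soft constraints, whose solutions concentrate on an affine space of flows.

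The main contribution of this paper is to show that neither a load below $1/2$ nor the mechanism producing the line suffices to exclude clustering. We first prove that the solutions are connected for $\alpha<1/2$ when the quadratic constraints are averaged over the neurons (Proposition 1). We then give three families of counterexamples for the original constraints, with $0\le\kappa<\alpha^{-1/2}$. In each of them the transition lies exactly on the GGY line.

- With one pattern on a random 3-regular graph, the critical solutions are isolated. For $\kappa>0$ on suitable two-dimensional lattices, exponentially many shrinking components exist in an interval of $\eta$ independent of $N$ (Theorem 4).
- With one pattern and any odd $C\ge5$, there are graphs on which the solutions shatter in such an interval. The clusters are at extensive distance, and each has exponentially many congruent copies (Theorem 5). For these $C$, approximating the threshold of a given graph is NP-hard (Corollary 6).
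- At $\alpha=1/3,1/5,\dots$, there are graphs and orthogonal patterns for which shattering holds with constants independent of $C$ (Theorem 7).

The closest earlier work is [2, 3], to which the line and the role of flows are due. We know of no previous rigorous result on the connectedness of this CSP. Related questions have been studied for the negative perceptron [4], and for the quadrics preserved by the training of ReLU networks [5]. We borrow the clustering of sparse parity constraints [6, 7], and the idea of realizing codewords as graph automorphisms from Cai, Fürer and Immerman [8]. Building equations from small gadgets follows the spirit of the universality theorems for linkages [9].

Sec. 2 defines the problem and gives a criterion for shattering. Secs. 3 and 4 treat one pattern and many patterns, and Sec. 5 discusses what remains open. Two standard combinatorial steps are in the appendices.

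## 2 The CSP and its critical solutions

Let $G$ be a simple $C$-regular graph on $N$ vertices, and let $\xi^1,\dots,\xi^P\in\{\pm1\}^N$. Each edge carries two couplings, which we rescale as $W_{ij}=J_{ij}/\sqrt C$. The constraints of [2, 3] are

$$\sum_{j\in\partial i}W_{ij}^2=1,\qquad \sum_{j\in\partial i}W_{ij}W_{ji}=\eta\qquad\text{for all }i,\tag{1}$$

$$\xi_i^\mu\sum_{j\in\partial i}W_{ij}\xi_j^\mu\ge\kappa\qquad\text{for all }i,\mu .\tag{2}$$

We allow equality in (2), so that the set $\mathcal S(\eta)$ of solutions is closed. With $\|\cdot\|$ the Frobenius norm, the overlap of two solutions is

$$q(W,W')=\frac1N\sum_{i,j}W_{ij}W'_{ij}=1-\frac{\|W-W'\|^2}{2N}.$$

We call $\mathcal S(\eta)$ **$\theta$-shattered** if it can be partitioned into at least $e^{\theta N}$ non-empty clusters such that $q(W,W')\le1-\theta$ whenever $W$ and $W'$ lie in different clusters.

### 2.1 Averaged constraints

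A site-symmetric saddle point gives all neurons the same Lagrange multipliers. This motivates the *averaged problem*, in which each family of equations in (1) is replaced by its sum over $i$, and (2) is kept.

**Proposition 1.** *Let $N\ge5$. Suppose that $P<C/2$, or that $G$ is complete and $P\le N-2\sqrt N$. For any patterns, $\eta$ and $\kappa$, any two solutions of the averaged problem are joined by a half circle of solutions.*

*Proof.* Write $W_\pm=(W\pm W^T)/2$. The averaged constraints say that $\|W_\pm\|^2=N(1\pm\eta)/2$.

Let $\mathcal K_+$ and $\mathcal K_-$ be the spaces of symmetric and antisymmetric matrices supported on the edges that annihilate every pattern. Both have dimension at least $N(C/2-P)$. On the complete graph, their dimensions are also at least $\binom{N-P+1}{2}-N$ and $\binom{N-P}2$. Under either hypothesis, both dimensions are at least three.

Given solutions $W,W'$, we can therefore choose $B_\pm\in\mathcal K_\pm$ orthogonal to both, with $\|B_\pm\|=\|W_\pm-W'_\pm\|$. For $0\le t\le1$ set

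$$W(t)=(1-t)W+tW'+\sqrt{t(1-t)}\,(B_++B_-).$$

This satisfies (2) by convexity. Linear interpolation lowers $\|W_\pm\|^2$ by $t(1-t)\|W_\pm-W'_\pm\|^2$, and the last term restores exactly this amount. ∎

### 2.2 Critical solutions as flows

Fix an integer $k\ge3$ and a margin $0\le\kappa<\sqrt k$. Unless stated otherwise, constants $K$ and "bounded" quantities depend only on $k$ and $\kappa$. Our examples are *typed networks* of load $\alpha=1/k$, which come in two kinds.

- **One pattern.** Here $P=1$, $C=k$, and $G$ is arbitrary. The substitution $W_{ij}\to\xi_i\xi_jW_{ij}$ reduces the pattern to $\xi_i\equiv1$. All neurons have the same type.
- **Many patterns.** Here $P=2m$ with $m=2^h$, and $C=kP$. The type of neuron $i$ consists of a side $\chi_i\in\mathbb F_2$ and a colour $c_i\in\mathbb F_2^h$. The patterns are $\xi_i^{\nu,\mu}=(-1)^{\nu\chi_i+\mu\cdot c_i}$, for $\nu\in\mathbb F_2$ and $\mu\in\mathbb F_2^h$. Every neuron has $k$ neighbours of its own type, and all its other neighbours lie on the opposite side.

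An edge is *internal* if its ends have the same type. Let $y_i=\sum_{j\text{ int}}W_{ij}-\kappa$, the sum being over the internal edges at $i$. Let $Y_{ic}$ be the sum of $W_{ij}$ over the neighbours of colour $c$ on the opposite side, if there are any. Then (2) reads $y_i\ge|\sum_c(-1)^{\mu\cdot c}Y_{ic}|$ for all $\mu$. Averaging the square over $\mu$, and using (1), gives

$$0\le y_i\le\sqrt k,\qquad \sum_cY_{ic}^2\le y_i^2 .\tag{3}$$

Put $s=\kappa/k$, and let $s_{ij}$ equal $s$ on internal edges and $0$ elsewhere. Decompose

$$W_{ij}=s_{ij}+\sigma_{ij}+\rho\,a_{ij},\qquad \rho=\sqrt{(1-\kappa^2/k)/6},$$

with $\sigma$ symmetric and $a$ antisymmetric. We read $a_{ij}$ as a flow from $i$ to $j$, and write $\sigma_i,a_i$ for the rows. Let $M(G)$ be the set of antisymmetric $a$ such that, for every neuron $i$ and every type $t$,

$$\sum_{j\in\partial i\text{ of type }t}a_{ij}=0,\qquad |a_i|^2=6.\tag{4}$$

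With this normalization, a flow $\sqrt3$ around a cycle supplies the whole norm of its vertices.

**Lemma 2.** *In a typed network, write $\eta=\eta_c+\delta$.*

*(a) There are no solutions for $\delta<0$. For $\delta=0$, the solutions are the matrices $s_{ij}+\rho a_{ij}$ with $a\in M(G)$.*

*(b) For $\eta_c\le\eta\le1$, each $a\in M(G)$ gives a solution whose flow is $\sqrt{(1-\eta)/(1-\eta_c)}\;a$.*

*(c) For any solution, the numbers $r_i=y_i+|\sigma_i|+|\sigma_i|^2$ satisfy $\sum_ir_i\le KN\sqrt\delta$. The second equation in (4) holds up to $Kr_i$. So does the first, for each type of which $i$ has at most $2k$ neighbours.*

*Proof.* The definition of $y_i$ and the row norm give

$$y_i=\sum_{j\text{ int}}(\sigma_{ij}+\rho a_{ij}),\qquad |\sigma_i+\rho a_i|^2=6\rho^2-2sy_i .\tag{5}$$

Half the sum of the two equations in (1) is $\sum_jW_{ij}(s_{ij}+\sigma_{ij})=\kappa^2/k+\delta/2$. Expanding and using the first equation in (5), we obtain

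$$2sy_i+|\sigma_i|^2+\rho\sum_ja_{ij}(\sigma_{ij}-s_{ij})=\frac\delta2 .\tag{6}$$

Antisymmetric terms cancel when summed over $i$. Hence

$$\sum_i\big(2sy_i+|\sigma_i|^2\big)=\frac{N\delta}2,\qquad \sum_iy_i\le\sqrt k\sum_i|\sigma_i| .\tag{7}$$

Thus $\delta\ge0$, and Cauchy–Schwarz bounds $\sum_i r_i$. The rest of (c) follows from (5) and from $|Y_{ic}|\le y_i$. If $\delta=0$, then every $r_i$ vanishes, so $\sigma=0$ and $a\in M(G)$.

For (b), and for the converse in (a), take

$$W_{ij}=\sqrt{\frac{1+\eta}{2k}}\;\mathbf 1\{ij\text{ internal}\}+\sqrt{\frac{1-\eta}{12}}\;a_{ij}.$$

By (4) this satisfies (1), and the left side of (2) equals $\sqrt{k(1+\eta)/2}\ge\kappa$. ∎

For odd $k$ we can raise the internal degree of a neuron without giving its flow any freedom. Take the complete graph on $k+2$ vertices, and delete the two edges of a three-vertex path and a perfect matching of the other vertices. We call the result a *cap*. It has a Hamilton cycle, one vertex of degree $k-1$, and all other degrees equal to $k$.

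To attach a cap to a neuron, we give it the type of that neuron and join its deficient vertex to the neuron by an edge, the *stem*. Summing the conservation equations over a cap, Lemma 2(c) gives

$$|a(\text{stem})|\le K\sum_{j\in\text{cap}}r_j .\tag{8}$$

### 2.3 A criterion for shattering

We use parity-check codes with $n$ bits $x_v=\pm1$. Each bit lies in three checks. Each check $f$ contains four bits and requires $\prod_{v\in f}x_v=1$. There are at least $2^{n/4}$ codewords. For some $\gamma>0$ and all large $n$ divisible by four, the code can be chosen (Appendix A) so that

$$\text{a word with }w\le\gamma n\text{ entries }-1\text{ violates at least }w/2\text{ checks.}\tag{9}$$

A *core* is a subgraph $H$ of $G$ of bounded degree, whose vertices are declared *tight* or *loose*. The *core equations* are (4) restricted to the edges of $H$, except that a loose vertex only requires $|a_i|^2\le6$.

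**Lemma 3.** *Consider typed networks with $N\le Kn$, each with a core containing a distinct oriented edge $e_v$ for every bit $v$. Let $Z_+,Z_-\subset\mathbb R$ be fixed finite sets at distance at least $3/2$. Assume the following.*

*(A) Each check $f$ has a bounded set $U_f$ of core vertices that meets $e_v$ for all $v\in f$. The core equations on $U_f$ force $a(e_v)\in Z_{x_v}$, $v\in f$, for some signs satisfying $f$. Each vertex lies in boundedly many sets $U_f$.*

*(B) For every codeword $x$, some $a\in M(G)$ has $a(e_v)\in Z_{x_v}$ for all $v$.*

*(C) For each $\varepsilon>0$, the flow of any solution satisfies the core equations within $\varepsilon$ at all but $K_\varepsilon N\sqrt\delta$ core vertices.*

*Then there are $\theta,\delta_0>0$, depending only on the bounds in these assumptions, such that $\mathcal S(\eta_c+\delta)$ is $\theta$-shattered for $0\le\delta\le\delta_0$.*

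*Proof.* Decode a solution $W$ into a word $x(W)$, according to which of $Z_\pm$ is nearer to $a(e_v)$. Break ties in favour of $+$.

Only finitely many systems of equations occur on the sets $U_f$, and their approximate solutions are bounded. By compactness, there is $\varepsilon>0$ such that every $\varepsilon$-approximate solution of such a system is within $1/4$ of an exact one, edge by edge.

Call $f$ *bad* if some equation on $U_f$ fails by more than $\varepsilon$, and call a bit bad if it lies in a bad check. By (C), for small $\delta_0$ there are at most $\gamma n/32$ bad checks, hence at most $\gamma n/8$ bad bits. By (A), $x(W)$ satisfies all other checks, and $a(e_v)$ is within $1/4$ of $Z_{x_v(W)}$ at all other bits.

For two solutions, the entrywise product $x(W)x(W')$ violates at most $\gamma n/16$ checks. By (9), the Hamming distance of the two words is either at most $\gamma n/8$ or more than $\gamma n$. The first alternative is therefore an equivalence relation, and we take its classes as the clusters.

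If $W$ and $W'$ lie in different clusters, their words differ on at least $3\gamma n/4$ bits that are bad for neither. On each such bit, $|a(e_v)-a'(e_v)|\ge1$. Thus $\|W-W'\|^2\ge\rho^2\gamma n$, which gives the gap in the overlap.

Finally, by (B) and Lemma 2(b), every codeword is the decoding of a solution when $\delta_0$ is small. Distinct codewords are more than $\gamma n$ apart by (9), so there are at least $2^{n/4}$ clusters. ∎

## 3 One pattern network

In this section $P=1$ and $k=C$, so that $\eta_c=-1+2\kappa^2/C$. In the soft model of [3], the critical flows only have to be conserved. The hard model adds one quadratic equation per neuron.

### 3.1 Connectivity three

An *oriented 2-factor* is a collection of disjoint directed cycles, of length at least three, that covers all vertices.

**Theorem 4.** *Let $P=1$, $C=3$ and $0\le\kappa<\sqrt3$.*

*(a) If $G$ is connected and not bipartite, then $\mathcal S(\eta_c)$ is finite and in bijection with the oriented 2-factors of $G$.*

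*(b) If $G$ is a uniformly random 3-regular graph, then $|\mathcal S(\eta_c)|=(4/3)^{N/2+o(N)}$ with probability tending to one.*

*(c) Let $\kappa>0$. Let $G_0$ be a 3-regular graph whose balls of radius $R\ge1$ have at most $\Lambda R^2$ vertices, and obtain $G$ by replacing each vertex with a triangle. There are $\delta_0,K>0$, depending only on $\kappa$ and $\Lambda$, with the following property. For $0<\delta\le\delta_0$, the set $\mathcal S(\eta_c+\delta)$ has at least $2^{N/3}$ connected components on which no coupling varies by more than $K/\sqrt{\log(1/\delta)}$.*

Part (c) applies, for example, when $G_0$ is a periodic honeycomb lattice.

*Proof of (a).* Let $a\in M(G)$. The three flows leaving $i$ have sum $0$ and sum of squares $6$. They are therefore the roots of $X^3-3X-p_i$, where $p_i$ is their product. On every edge,

$$p_i=a_{ij}^3-3a_{ij}=-(a_{ji}^3-3a_{ji})=-p_j .$$

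An odd cycle and connectedness force $p\equiv0$. The flows leaving each vertex are then $\sqrt3,-\sqrt3,0$, which describes an oriented 2-factor. Conversely, every oriented 2-factor gives such a flow. Lemma 2(a) concludes the proof.

*Proof of (b).* With high probability, $G$ is connected, is not bipartite, and has $(4/3)^{N/2+o(N)}$ perfect matchings. Moreover, its number of cycles of each fixed length is bounded in probability [10, 11, 12]. Hence all its 2-factors have $o(N)$ cycles and $2^{o(N)}$ orientations. The 2-factors are the complements of the perfect matchings, so (a) applies.

*Proof of (c).* Fix an orientation of each of the $N/3$ triangles, and let $a^0\in M(G)$ be the corresponding flow.

The six equations (4) at a triangle involve six edges, and their Jacobian at $a^0$ is invertible. Indeed, at a vertex $i$ with flows $(\sqrt3,-\sqrt3,0)$, a null vector has the form $\tau_i(1,1,-2)$. Antisymmetry gives $\tau_j=-\tau_i$ along each side of the triangle, so $\tau=0$.

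For a solution and a triangle $T$, put $w_T=\sum_{i\in T}(2sy_i+|\sigma_i|^2)$. Since $s>0$ and the couplings are bounded, $r_i\le K\sqrt{w_T}$ for $i\in T$. The inverse function theorem and Lemma 2(c) give a constant $0<\varepsilon<1$ such that every solution with $\|a-a^0\|_\infty\le\varepsilon$ satisfies

$$|\sigma_{ij}|+|a_{ij}-a^0_{ij}|\le K\sqrt{w_T}\qquad\text{on each edge meeting }T.\tag{10}$$

Take such a solution. Define the antisymmetric current $I_{ij}=\rho a_{ij}\sigma_{ij}-\rho s(a_{ij}-a^0_{ij})$, and write $I_{TT'}$ for its value on the edge from $T$ to an adjacent triangle $T'$. Since $a^0$ is conserved, (6) and (10) give

$$w_T+\sum_{T'\sim T}I_{TT'}=\frac{3\delta}2,\qquad |I_{TT'}|\le K\min\big(\sqrt{w_T},\sqrt{w_{T'}}\big).$$

Multiply the equation by $\phi_T^2$, for any $\phi\ge0$, and sum over $T$. An edge $TT'$ contributes at most $K|\phi_T-\phi_{T'}|\,(\phi_T\sqrt{w_T}+\phi_{T'}\sqrt{w_{T'}})$ in absolute value. Cauchy–Schwarz then yields

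$$\sum_T\phi_T^2w_T\le3\delta\sum_T\phi_T^2+K\sum_{T\sim T'}(\phi_T-\phi_{T'})^2 .$$

Fix a triangle $T_0$ and use the usual two-dimensional cutoff

$$\phi_T=\left(1-\frac{\log(1+\operatorname{dist}_{G_0}(T,T_0))}{\log R}\right)_+ .$$

Summing over dyadic shells gives $w_{T_0}\le K(\delta R^2+1/\log R)$. With $R=\delta^{-1/4}$, the right side of (10) is at most $K/\sqrt{\log(1/\delta)}$ for every triangle.

For small $\delta_0$ this is less than $\varepsilon$. The solutions with $\|a-a^0\|_\infty\le\varepsilon$ therefore form an open and closed subset of $\mathcal S(\eta_c+\delta)$. It is non-empty by Lemma 2(b), and it has the claimed diameter. The $2^{N/3}$ choices of $a^0$ give disjoint subsets. ∎

In (a) and (b), the symmetry $a\to-a$ shows that two independent uniform critical solutions have mean overlap $\kappa^2/3<1$. These are isolated solutions with a non-trivial overlap, of the kind that GGY envisaged.

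### 3.2 Shattering at odd connectivity

The components in Theorem 4(c) need not be far apart. From $C=5$ on, the flows can enforce a code.

**Theorem 5.** *Let $P=1$, let $C\ge5$ be odd, and let $0\le\kappa<\sqrt C$. There are $\theta,\delta_0>0$ and arbitrarily large $C$-regular graphs with the following properties.*

- *Solutions exist exactly for $\eta_c\le\eta\le1$.*
- *For $\eta_c\le\eta\le\eta_c+\delta_0$, the set $\mathcal S(\eta)$ is $\theta$-shattered.*
- *Automorphisms of the graph carry each cluster onto at least $e^{\theta N}$ different clusters.*

Each cluster thus has weight at most $e^{-\theta N}$ under every automorphism-invariant probability measure on $\mathcal S(\eta)$. This includes the Gardner measure whenever it is normalizable.

*Proof.* We build a core $H$ of maximum degree five, with all vertices tight. We use repeatedly that the flows $x,y,z$ leaving a vertex of degree three satisfy $\frac32x^2+\frac12(y-z)^2=6$. Consequently

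$$y^2+z^2\ge2,\quad\text{with equality exactly when }|x|=2,\text{ and then }y=z=-x/2.\tag{11}$$

*Step 1: clamps.* Define a graph $H_0$ on twelve vertices as follows.

- Join each of $u_1,u_2$ to each of $b_1,b_2,b_3,b_4$.
- For $l=1,2,3$, join $t_l$ to $b_1,b_2$, join $t_l'$ to $b_3,b_4$, and join $t_l$ to $t'_l$.

Suppose a flow satisfies (4) on $H_0$. The squared flows on the edges at the four $b$ vertices add up to $24$. The edges at $u_1,u_2$ account for $12$. The other $12$ are shared among the six vertices $t_l,t'_l$, each of which takes at least $2$ by (11). Equality holds throughout, so every edge $t_lt'_l$ carries $\pm2$.

Such a flow exists. Let $(\epsilon_1,\epsilon_2,\epsilon_3)=(1,1,-1)$. Send $\epsilon_l$ from each of $b_3,b_4$ to $t'_l$, then $2\epsilon_l$ from $t'_l$ to $t_l$, then $\epsilon_l$ from $t_l$ to each of $b_1,b_2$. The numbers $\varphi_\pm=(1\pm\sqrt5)/2$ have sum $1$ and sum of squares $3$. Send $\varphi_+$ along $b_1u_1b_3$ and $b_2u_2b_4$, and send $\varphi_-$ along $b_1u_2b_3$ and $b_2u_1b_4$. All the equations now hold.

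To *clamp* an edge $ij$, replace it by a copy of $H_0$ without the edge $t_1t'_1$, together with new edges $it_1$ and $t'_1j$. By conservation, the flow entering the copy equals the flow leaving it. Its possible values are therefore exactly $\pm2$. A clamp has an automorphism reversing it, given by $t_l\leftrightarrow t'_l$, $b_1\leftrightarrow b_3$, $b_2\leftrightarrow b_4$.

*Step 2: junctions.* A *junction* is a vertex with three ordinary edges and two extra edges. The extra edges lead to the two non-adjacent vertices of a private copy of $K_5$ minus an edge. This copy absorbs no net flow.

Split $K_5$ into two 5-cycles, one of which now makes a detour through the junction. For $|z|\le\sqrt3$, send $z$ around that cycle and $\sqrt{3-z^2}$ around the other. This satisfies (4) in the copy, and adds any amount $2z^2\in[0,6]$ to the norm at the junction. Thus three ordinary flows are admissible exactly when they are conserved and their squares add up to at most $6$.

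*Step 3: bits.* A *copier* consists of two vertices of degree three joined by a clamp. The remaining edges are an input and an auxiliary edge at the first vertex, and two outputs at the second. By (11), the two inflows and the two outflows all have the same value $\pm1$.

For a bit $v$, take a rooted binary tree with twelve leaves $(f,p,p')$, where $f\ni v$ and $p,p'=\pm1$. The tree first separates the three checks, then splits according to $p$, and then according to $p'$. Build two copies, indexed by $\epsilon=\pm1$, and wire them as follows.

- Each root is a vertex with two outputs, and each other internal node is a copier.
- An output leading to an internal node is the input of that node. The leaves are free outputs.
- Corresponding copiers in the two copies share their auxiliary edge.
- The two roots are joined by two clamps in series.

Let $e_v$ be the edge between these two clamps, oriented towards the copy $\epsilon=+1$. The equations force $a(e_v)=2x_v$ with $x_v=\pm1$, and every leaf of copy $\epsilon$ then emits $\epsilon x_v$. Both values of $x_v$ are possible, because corresponding copiers need opposite inflows through their shared edge.

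*Step 4: checks.* Let $f=(v_1,\dots,v_4)$. For each of the eight vectors $\omega\in\{\pm1\}^4$ with product $-1$, build a module of five junctions. Three of them form a triangle. The fourth receives inputs 1 and 2, the fifth receives inputs 3 and 4, and these two feed two corners of the triangle. A clamp joins the third corner to the third corner of the module for $-\omega$.

Input $l$ is the leaf $(f,\omega_1\omega_2,\omega_1\omega_3)$ in copy $\omega_l$ of the bit $v_l$. Each leaf is used exactly once, and the resulting graph $H$ is simple.

The flow from the module into its clamp is $\sum_l\omega_lx_{v_l}$. This equals $\pm2$ exactly when $x$ satisfies $f$, so the equations enforce the check.

Conversely, suppose that $x$ satisfies $f$. One corner of the triangle then receives $\pm2$ and another receives $0$. Send half of the former directly to the third corner, and half by way of the other corner. Every junction now has flows of absolute values $(2,1,1)$ or $(1,1,0)$, which are admissible. So every codeword extends to a solution of the core equations.

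*Step 5: the regular graph.* Attach $C-\deg_H(i)$ caps to each core vertex $i$. This gives a $C$-regular graph $G$ with $N\le Kn$. We check the assumptions of Lemma 3 with $Z_\pm=\{\pm2\}$.

For (A), let $U_f$ consist of the gadgets of $f$ and of its four bits. For (B), put zero on the stems and $\sqrt3$ around a Hamilton cycle of each cap. Assumption (C) follows from Lemma 2(c), (8) and Markov's inequality. Hence $\mathcal S(\eta)$ is shattered, and Lemma 2(a, b) locates the threshold.

*Step 6: symmetry.* A codeword $g$ defines an automorphism $\pi_g$ of $G$. Write $g_1,\dots,g_4$ for its entries on a check $f$.

- The module $(f,\omega)$ goes to the module $(f,(g_l\omega_l)_l)$.
- Each tree undergoes the automorphism $(f,p,p')\mapsto(f,g_1g_2p,g_1g_3p')$.
- The two copies of the tree of $v$ are exchanged when $g_v=-1$.

Clamps are reversed where necessary, and caps follow their vertices. The effect on a solution is $a(e_v)\mapsto g_va(e_v)$. Thus $x(\pi_gW)=g\,x(W)$, except possibly on the at most $\gamma n/8$ bad bits of $W$.

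The gap in Hamming distances from the proof of Lemma 3 now shows that $\pi_g$ permutes the clusters. It also shows that $\pi_gW$ and $\pi_{g'}W$ lie in different clusters whenever $g\ne g'$. ∎

### 3.3 Location of the threshold

The same gadgets show that the existence of critical solutions depends strongly on the parity of $C$.

**Corollary 6.** *Let $P=1$, and fix $C\ge3$ and $0\le\kappa<\sqrt C$.*

- *If $C$ is even, then $\mathcal S(\eta_c)\ne\emptyset$ on every $C$-regular graph.*
- *If $C=3$, then $\mathcal S(\eta_c)\ne\emptyset$ exactly when $G$ has a perfect matching.*
- *If $C\ge5$ is odd, there is $\delta_1>0$ for which it is NP-hard to distinguish graphs with $\mathcal S(\eta_c)\neq\emptyset$ from graphs with no solution at any $\eta\le\eta_c+\delta_1$.*

*Proof.* A 2-factor gives an element of $M(G)$, and by Petersen's theorem every regular graph of positive even degree has one. For $C=3$, apply Theorem 4(a) to the non-bipartite components. The bipartite components always have a perfect matching, hence a 2-factor. The last statement is proved in Appendix B. ∎

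## 4 Many patterns network

The constants of Theorem 5 deteriorate as $C$ grows, because the caps contain most of the neurons. We now show that shattering can survive the limit $C\to\infty$ at fixed load.

**Theorem 7.** *Let $k\ge3$ be odd and $0\le\kappa<\sqrt k$. There are $\theta,\delta_0>0$, depending only on $k$ and $\kappa$, with the following property. For every sufficiently large power of two $P$, and $C=kP$, there are arbitrarily large $C$-regular graphs with $P$ mutually orthogonal patterns such that:*

- *solutions exist exactly for $\eta_c\le\eta\le1$, where $\eta_c=-1+2\kappa^2/k$;*
- *the set $\mathcal S(\eta)$ is $\theta$-shattered for $\eta_c\le\eta\le\eta_c+\delta_0$.*

For $0<\kappa^2<k-2$, this transition lies on the segment along which [3] finds replica symmetry to be stable for random patterns.

We construct a core spread over all the colours, and then complete it to a regular graph. The extra edges at the core will be controlled by (3), which loses nothing as $P$ grows.

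### 4.1 The core

The core is bipartite, with sides $0$ and $1$. We first give its vertices provisional labels, and impose conservation separately for each label.

A *switch* consists of two tight vertices on side $0$ joined by three paths: a return path, a $+$ path and a $-$ path. The return path has a single interior vertex, which is tight and has degree two. All vertices of a switch on a given side have the same label.

The $\pm$ paths of different switches share certain tight vertices, specified below. All their other interior vertices are private and loose. We insert boundedly many of these, so that the sides alternate and no two tight vertices on a $\pm$ path are adjacent.

- For each incidence $v\in f$, take a switch $(v,f)$, with label $f$ on side $0$ and label $v$ on side $1$.
- For each check $f$ and each assignment $\omega$ of its bits that satisfies it, take a switch $(f,\omega)$, with label $f$ on side $0$ and label $(f,\omega)$ on side $1$.
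- Let $f_1,f_2,f_3$ be the checks containing $v$. For $l=2,3$, the $+$ path of $(v,f_1)$ and the $-$ path of $(v,f_l)$ share a vertex on side $1$.
- For each $v\in f$ and $b=\pm1$, take a shared vertex $(f,v,b)$ on side $0$. It lies on the $-b$ path of $(v,f)$, and on the $+$ path of every $(f,\omega)$ with $\omega_v=b$.

Each vertex has degree at most ten, and at most three neighbours with any one label.

At a shared vertex, different paths have different labels on the opposite side. The flow is therefore constant along each path. Every return path carries $\pm\sqrt3$. The other two flows $z,z'$ at an end of the switch then satisfy $(z+z')^2=z^2+z'^2=3$, so one is $\pm\sqrt3$ and the other is zero. We call the path with non-zero flow *on*, and call its name, $+$ or $-$, the *state* of the switch.

The norm equation at a shared vertex says that exactly one path through it is on. The shared vertices on side $1$ thus force the three switches of $v$ into a common state $x_v$. The vertices $(f,v,-x_v)$ show that a switch $(f,\omega)$ can be in state $+$ only if $\omega$ agrees with $x$. A vertex $(f,v,x_v)$ shows that some such switch is in state $+$. Hence $x$ satisfies $f$.

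Let $e_v$ be an edge of the $+$ path of $(v,f_1)$. We have proved (A), with $Z_+=\{\pm\sqrt3\}$ and $Z_-=\{0\}$. The set $U_f$ consists of the switches $(f,\omega)$ and all the switches of the four bits of $f$.

Conversely, given a codeword $x$, put $(v,f)$ in state $x_v$, and put $(f,\omega)$ in state $+$ exactly when $\omega$ agrees with $x$. In each switch, send $\sqrt3$ around the cycle formed by the return path and the path that is on. This solves the core equations, and every loose vertex has $|a_i|^2\in\{0,6\}$.

It remains to replace labels by the $m=P/2$ colours. Distinct labels that occur among the neighbours of one vertex must receive distinct colours, so that the core equations are unchanged. Each label has boundedly many such conflicts. For large $m$, we can therefore colour the labels one at a time, choosing the least used of at least $m/2$ permitted colours.

If $n\ge m$, each type then has at most $Kn/m$ vertices. Add isolated loose vertices until all $2m$ types are equally numerous. The core still has at most $Kn$ vertices.

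### 4.2 Completion to a regular graph

*Internal edges.* Make each core vertex the centre of a *unit*, which is a $k$-regular graph on $2(k+1)^2$ neurons of its type. A tight centre receives $k$ caps, and its unit is completed by $k+1$ copies of $K_{k+1}$. The unit of a loose centre consists of $2(k+1)$ copies of $K_{k+1}$, one of which contains the centre.

Number the other vertices of every unit $1,\dots,L$, where $L=2(k+1)^2-1\ge8k$. We have $N\le Kn$. All types are equally numerous, so the patterns are orthogonal.

*Edges between the sides.* Divide the units into groups containing one unit of each type. Choose sets $\Omega_d\subset\{1,\dots,L\}$, for $d\in\mathbb F_2^h$, as consecutive cyclic intervals. One has size $k$ and the others have size $2k$, so the sizes add up to $C-k$. The numbers $n_\ell=\#\{d:\ell\in\Omega_d\}$ differ by at most one, and none exceeds $m/4+1$.

Within each group, join the centre of type $(\chi,c)$ to the vertices $\Omega_d$ of the unit of type $(\chi+1,c+d)$, for every $d$. Each centre now has degree $C$.

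Vertex $\ell$ of each unit still needs $D_\ell=C-k-n_\ell$ edges. Put $t=\lfloor\min_\ell D_\ell/L\rfloor\le m/4$. Define a symmetric matrix with row sums $D_\ell$ by

$$n_{\ell\ell'}=t\quad(\ell\ne\ell'),\qquad n_{\ell\ell}=D_\ell-(L-1)t .$$

Its entries lie between $0$ and $m/4+L$. For each ordered pair $(\ell,\ell')$, at least $m/2-2$ values of $d$ have $\ell,\ell'\notin\Omega_d$. When $m\ge4L+8$, we can choose $n_{\ell\ell'}$ of them. For each chosen $d$ and each $c$, join vertex $\ell$ of type $(0,c)$ to vertex $\ell'$ of type $(1,c+d)$ in the same group.

The graph is now simple and $C$-regular. Every centre $u$ has $k$ or $2k$ neighbours of each opposite type. Each such neighbour $p$ is not a centre, and $u$ is the only neighbour of $p$ of that type. We call these edges $up$ *blocked*.

*The core edges.* For each edge $uu'$ of the core, choose blocked edges $up$ and $u'p'$, where $p$ has the type of $u'$ and $p'$ has the type of $u$. Replace them by $uu'$ and $pp'$. Different core edges can use different blocked edges, because a centre has at most $3\le k$ core neighbours of any type.

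These replacements preserve the number of neighbours of each type at every vertex. In particular, $p$ still has exactly one edge to the type of $u$, so no double edge is created. The remaining blocked edges keep their defining property. We have obtained a typed network containing the core.

### 4.3 Proof of Theorem 7

For (B), take the core flow of a codeword from Sec. 4.1. Send $\sqrt3$ around a Hamilton cycle of each cap and each copy of $K_{k+1}$, with one exception. If a loose centre already has $|a_i|^2=6$, use a cycle through the other $k$ vertices of its clique. Put zero on all remaining edges. This flow lies in $M(G)$, so Lemma 2 also gives the stated threshold.

For (C), let $W$ be any solution. On a blocked edge $up$ we have $W_{pu}=Y_{p,c_u}$ and $\rho a_{pu}=W_{pu}-\sigma_{pu}$. By (3) and Lemma 2(c),

$$\rho^2\sum_{up\text{ blocked}}a_{up}^2\le2\sum_p\big(y_p^2+|\sigma_p|^2\big)\le KN\sqrt\delta .$$

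For a centre $u$, let $\Delta_u$ be the sum of $r_u$, the absolute flows on its stems, and the squared flows on its blocked edges. The last bound and (8) give $\sum_u\Delta_u\le KN\sqrt\delta$.

A centre has at most $2k$ neighbours of any type. At a tight centre, every edge outside the core is a stem or is blocked. At a loose centre, omitting the internal edges can only lower the norm. Hence, if $\Delta_u\le1$, Lemma 2(c) shows that the core equations at $u$ hold within $K\sqrt{\Delta_u}$. Markov's inequality gives (C).

None of these constants depends on $m$ or $n$, so Lemma 3 completes the proof. ∎

## 5 Discussion

Proposition 1 applies to all the networks in Theorems 5 and 7. Their solutions are connected when the quadratic constraints are averaged, and shattered when they hold at each neuron. The shattering proofs use the asymmetry constraints only through their sum in (7), so the difference comes from the normalization of the individual rows.

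This limits any extension of the argument in [3]. At the transition, our examples have the features that [3] associates with scenario (i): every pattern constraint is saturated, and the fluctuations of $W_{ij}$ and $W_{ji}$ are perfectly anticorrelated. A proof of connectedness for the original CSP must therefore use more than these features, the load, and the orthogonality of the patterns.

Our results do not contradict the replica prediction for independent random patterns on an independently chosen graph as $C\to\infty$. Connectedness under the constraints (1) remains open in that setting. The clusters of Theorems 5 and 7 do not shrink to points, and Theorem 7 says nothing about their relative volumes. On random 3-regular graphs we describe only the critical solutions. It would be interesting to know whether a single pattern can produce shattering at even connectivity, where caps do not exist.

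## Appendix A: The codes

We recall the standard proof of (9), as in [7]. Match the $3n$ half-edges of the bits uniformly to those of the $3n/4$ checks.

Reveal the edges of a set of $w\le n/2$ bits one at a time. Each meets a previously seen check with conditional probability at most $8w/n$. The probability that some set of $w$ bits meets fewer than $7w/4$ checks is therefore at most

$$\binom nw2^{3w}\left(\frac{8w}n\right)^{5w/4}\le\big(K(w/n)^{1/4}\big)^w .$$

For small $\gamma$, the sum over $1\le w\le\gamma n$ tends to zero. The graph is simple with probability bounded away from zero, so a simple graph with this expansion exists.

If $w$ bits meet at least $7w/4$ checks, then at least $2\cdot7w/4-3w=w/2$ checks contain exactly one of them. This proves (9).

## Appendix B: Hardness of the threshold

We use the following result [13]. Consider 3-CNF formulas in which every clause has three distinct variables and every variable occurs five times. For some $\beta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\beta$ of the clauses.

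First pass to not-all-equal (NAE) clauses, by the expander method of [14]. Replace each clause $f=\ell_1\vee\ell_2\vee\ell_3$ by $\mathrm{NAE}(\ell_1,\ell_2,u_f)$ and $\mathrm{NAE}(\neg u_f,\ell_3,z_f)$, with new variables $u_f,z_f$. Along every edge $ff'$ of a bounded-degree expander on the clauses, impose $z_f=z_{f'}$. This is done by $\mathrm{NAE}(z_f,\neg z_{f'},u)$ and $\mathrm{NAE}(z_f,\neg z_{f'},\neg u)$, with a new variable $u$.

A satisfying assignment extends, with every $z_f$ false. Conversely, suppose that only a fraction $\varepsilon$ of the new clauses fail. By expansion, all but a fraction $O(\varepsilon)$ of the $z_f$ agree. After a global flip we may take their common value to be false, and then only a fraction $O(\varepsilon)$ of the original clauses fail.

Now represent each variable as in Step 3 of Theorem 5, using a binary tree with one leaf per occurrence. For a clause with literals $\omega_lx_{v_l}$, add the three corresponding leaf flows by two junctions in series. Do the same for the opposite literals, and join the two outputs by an edge.

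If the three literals are equal, this edge carries $\pm3$, which is inadmissible. Otherwise every junction has flows of absolute values $(2,1,1)$ or $(1,1,0)$, which are admissible. Attach caps to obtain a $C$-regular graph whose size is linear in that of the formula.

A satisfying assignment gives an element of $M(G)$, hence a solution at $\eta_c$. Conversely, the compactness argument of Lemma 3 decodes a solution at $\eta_c+\delta$ into an assignment violating at most a fraction $K\sqrt\delta$ of the NAE clauses. For small $\delta_1$ and $\delta\le\delta_1$, this gives an assignment violating less than a fraction $\beta$ of the original clauses. The last statement of Corollary 6 follows. ∎
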